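\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\nE}[1]{\|#1\|_{\E}}

\begin{document}
\title{A short convergence proof for a distributed stochastic
projection-free solver}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the convergence theorems of Jiang, Zeng,
Xie, Sun and Chen for their distributed stochastic Frank-Wolfe algorithm.
The proof compares the algorithm with a frozen run, in which all past
iterates are moved to the current network average. The frozen run has no
sampling noise and reduces to plain averaging. One explicit identity and
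the triangle inequality bound its distance from the actual run. This
replaces the mean-square analysis of gradient tracking, which is the longest
part of the original proof. We recover the consensus rate, the convex and
non-convex rates and the oracle complexities, with constants that are
polynomial instead of exponential in the inverse spectral gap. The same
argument shows that the rates hold on every sample path, with a larger
constant, however the samples are selected.
\end{abstract}

\section{Introduction}
Frank-Wolfe (FW) methods handle a constraint set through linear minimization,
which is useful when projections are costly. For finite-sum problems whose
data are spread over a network, Jiang et al.~\cite{Jiang} introduced the
DstoFW algorithm. It combines the decentralized FW method of Wai et
al.~\cite{Wai} with the recursive gradient estimator of
\cite{SARAH,SPIDER,Yurtsever}. Their main result is that DstoFW keeps the
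deterministic rates, namely $\mathcal O(1/k)$ for convex objectives and
$\mathcal O(1/\sqrt K)$ for non-convex ones.

The difficulty is to show that the search direction of each agent is close
to the global gradient, with an error of the order of the step-size. The
existing analyses split this error into the disagreement among the agents
and the error of their average. This scheme appears in \cite{Wai} for exact
gradients, and in \cite{Jiang,Hou} for stochastic ones. In \cite{Jiang} it
takes two inductions that start at a threshold $k_0$ determined by the
network, a variance recursion from \cite{Yurtsever}, and a priori
second-moment bounds of size $3^{k_0}$ before the threshold. The unified
analysis of stochastic FW methods in \cite{Nazykov} also rests on variance
recursions, and concerns a single sequence of iterates. We know of no
earlier proof for DstoFW by another route.

Our proof does not split the error in this way. It writes the search
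direction as a signed combination of past gradient estimates, and compares
all of them with the gradients at one point. An estimate of age $s$ is off
by $\mathcal O((s+1)^2)$ current step-sizes, and its weight decays
geometrically in $s$.

Several ingredients are known. Shah \cite[Theorem 3]{Shah} compares stale
gradients with the gradient at the current iterate to analyze a centralized
incremental FW method, and this is the closest earlier argument to ours.
Expanding a consensus recursion in powers of the weight matrix is standard
\cite{Duchi}. So is viewing the tracker as a linear filter \cite{Kia}, and
convolution formulas for unconstrained gradient tracking are used in
\cite{Alghunaim}. The last step, from an accurate direction to a rate, is
the inexact FW argument of \cite{Jaggi,Wai}, which we write out in full.
The contributions are the following.
\begin{itemize}
\item[(1)] We prove Theorems III.1--III.3 and Corollary III.1 of
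\cite{Jiang} for the unchanged algorithm, from two short lemmas and one
identity. The proof needs no threshold induction, no variance recursion, no
disagreement estimate for the trackers and no a priori bound on them.
\item[(2)] The proof gives more at no extra cost. Its constant is polynomial
in the inverse spectral gap. It also shows that random sampling serves only
to make this constant independent of the epoch length.
\end{itemize}

Section \ref{sec:alg} recalls the problem and the algorithm. Section
\ref{sec:res} states the results, Section \ref{sec:proof} proves them, and
Section \ref{sec:con} concludes. Statement numbers and comparisons refer to
the April 2022 arXiv version of \cite{Jiang}.

\subsection{Notation \& the communication graph}
We write $\|\cdot\|$ for the Euclidean norm and $[n]=\{1,\dots,n\}$. The $m$
agents communicate over an undirected graph with a symmetric weight matrix
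$W$, and $J=\frac1m\mathbf 1\mathbf 1^\top$. If agent $i$ holds the vector
$z_i$, then $Z$ is the matrix with rows $z_1,\dots,z_m$ and $\bar z$ is
their average. For a random $Z$ and a deterministic $m\times m$ matrix $M$,
put
\[
\nE{Z}=\max_i\E\|z_i\|,\qquad \|M\|_\infty=\max_i\sum_j|M_{ij}|.
\]
The triangle inequality gives
\begin{equation}\label{eq:norm}
\nE{MZ}\le\|M\|_\infty\nE{Z}.
\end{equation}
The same holds for each realization of $Z$, with the expectations omitted.

\section{Problem description and the algorithm}\label{sec:alg}
The agents cooperate to solve
\begin{equation}\label{eq:problem}
\min_{x\in\Omega}F(x)=\frac1m\sum_{i=1}^m f_i(x),\qquad
f_i=\frac1{n_i}\sum_{j=1}^{n_i}f_{i,j}.
\end{equation}
In DstoFW, agent $i$ starts from $x_i^1\in\Omega$ and
$d_i^1=v_i^1=\nabla f_i(x_i^1)$, and has an epoch length $q_i\ge1$.
Iteration $k\ge1$ consists of three steps.

\textit{Consensus and Frank-Wolfe step:} Choose
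$u_i^k\in\arg\min_{u\in\Omega}\langle d_i^k,u\rangle$ and set
\begin{equation}\label{eq:x}
X^{k+1}=(1-\gamma_k)WX^k+\gamma_kU^k.
\end{equation}

\textit{Variance reduction step:} If $q_i$ divides $k+1$, set
$v_i^{k+1}=\nabla f_i(x_i^{k+1})$. Otherwise draw a nonempty sample $S_i^k$
from $[n_i]$ and set
\begin{equation}\label{eq:v}
v_i^{k+1}=v_i^k+\frac1{|S_i^k|}\sum_{j\in S_i^k}
\big[\nabla f_{i,j}(x_i^{k+1})-\nabla f_{i,j}(x_i^k)\big].
\end{equation}

\textit{Gradient tracking step:} Set
\begin{equation}\label{eq:d}
D^{k+1}=W(D^k+V^{k+1}-V^k).
\end{equation}

The sample sizes are deterministic. Given the samples of the earlier
iterations, $S_i^k$ is uniform, with or without replacement. Independence
between agents is not required.

\section{Convergence results}\label{sec:res}
The following assumptions hold throughout.

\begin{assumption}\label{as:f}
The set $\Omega\subset\mathbb R^d$ is compact and convex, and has diameter
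$\rho$. On $\Omega$, each $\nabla f_{i,j}$ is $L$-Lipschitz and
$\|\nabla f_i\|\le C$.
\end{assumption}

\begin{assumption}\label{as:W}
The matrix $W$ is non-negative and doubly stochastic, and its second largest
eigenvalue modulus $\lambda=\|W-J\|_2$ is less than one.
\end{assumption}

\begin{remark}
These are the hypotheses used in \cite{Jiang}. Smoothness is recorded there
as ``Fact 1'' and is applied to the components $f_{i,j}$ in the appendix.
We list it as an assumption because it does not follow from compactness.
\end{remark}

The first result concerns consensus.

\begin{theorem}\label{th:cons}
If $\gamma_k=A/k^\alpha$ with $A>0$ and $\alpha\in(0,1]$, then
$\|x_i^k-\bar x^k\|=\mathcal O(k^{-\alpha})$, with a deterministic constant.
\end{theorem}

The rates in expectation use the following condition.

\smallskip\noindent\textbf{Sampling rule:} For each agent $i$ and each
integer $\ell\ge1$,
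\begin{equation}\label{eq:rule}
\frac{\gamma_t}{\sqrt{|S_i^t|}}\le\frac{\gamma_{\ell q_i-1}}{q_i}
\qquad\text{for }(\ell-1)q_i<t<\ell q_i.
\end{equation}
Sampling Rule 1 of \cite{Jiang} asks that the left-hand side be
non-decreasing on this range and that $|S_i^{\ell q_i-1}|=q_i^2$. It
therefore implies \eqref{eq:rule}. Neither rule restricts the sample size
when $q_i$ divides $t$.

Define the constants
\begin{equation}\label{eq:const}
\kappa=\frac{\sqrt m\,(1+\lambda)}{(1-\lambda)^3},\qquad
B=\kappa C\rho+41\kappa^2L\rho^2,
\end{equation}
which do not involve $n_i$, $q_i$ or $\alpha$. Let $x^*$ solve
\eqref{eq:problem}.

\begin{theorem}\label{th:convex}
Let $F$ be convex, let $\gamma_k=2/(k+1)$, and assume \eqref{eq:rule}. Then
for all $k\ge1$,
\[
\E[F(\bar x^k)]-F(x^*)\le 4B/k.
\]
\end{theorem}

Without convexity, progress is measured by the FW-gap
$g_k=\max_{u\in\Omega}\langle\nabla F(\bar x^k),\bar x^k-u\rangle\ge0$. Let
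$I_K$ be the set of integers in $[K/2+1,K]$.

\begin{theorem}\label{th:nonconvex}
Let $\gamma_k=k^{-\alpha}$ with $\alpha\in(0,1]$, and assume
\eqref{eq:rule}. Then for all $K\ge2$,
\[
\frac1{|I_K|}\sum_{k\in I_K}\E[g_k]\le
\frac{3C\rho}{K^{1-\alpha}}+\frac{4B}{K^\alpha}.
\]
In particular,
$\min_{k\in I_K}\E[g_k]=\mathcal O(K^{-\min\{\alpha,1-\alpha\}})$.
\end{theorem}

We say that accuracy $\epsilon\in(0,1]$ is reached when the left-hand side of
the corresponding displayed bound is at most $\epsilon$. For each agent we
count linear optimization (LO) calls and incremental first-order (IFO) calls,
that is, evaluations of one $\nabla f_{i,j}$. As in \cite{Jiang}, take
\begin{equation}\label{eq:size}
|S_i^t|=\big\lceil q_i^2\gamma_t^2/\gamma_{\ell q_i-1}^2\big\rceil,
\end{equation}
which we use for all $t\ge1$ with $(\ell-1)q_i\le t<\ell q_i$. Let
$n=\max_in_i$.

\begin{corollary}\label{co:cost}
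Let the sample sizes be given by \eqref{eq:size}.

(1) Convex case: With $\gamma_k=2/(k+1)$ and $q_i=\lfloor n_i^{1/4}\rfloor$,
accuracy $\epsilon$ takes $\mathcal O(\epsilon^{-1})$ LO calls and
$\mathcal O(n^{3/4}\epsilon^{-1})$ IFO calls, after a start-up cost of
$\mathcal O(n)$ IFO calls.

(2) Non-convex case: With $\gamma_k=k^{-1/2}$ and
$q_i=\lfloor n_i^{1/3}\rfloor$, accuracy $\epsilon$ takes
$\mathcal O(\epsilon^{-2})$ LO calls and $\mathcal O(n^{2/3}\epsilon^{-2})$
IFO calls, after a start-up cost of $\mathcal O(n\log(2n))$ IFO calls.
\end{corollary}

\begin{remark}
The counts in \cite{Jiang} also contain start-up terms, of orders $n^{5/4}$
and $n^{4/3}$, which are absorbed there as $\epsilon\to0$. The rate constants
in \cite{Jiang} contain a factor $3^{k_0/2}$ with
$k_0\ge\lambda/(1-\lambda)$, whereas $B=\mathcal O(m(1-\lambda)^{-6})$.
\end{remark}

Finally, the orders of convergence do not depend on the sampling at all.

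\begin{corollary}\label{co:path}
Let the $S_i^k$ be arbitrary nonempty samples, possibly chosen adaptively,
and drop \eqref{eq:rule}. Then Theorems \ref{th:convex} and
\ref{th:nonconvex} hold for every run, with the expectations removed and $B$
replaced by $B\max_iq_i^2$.
\end{corollary}

\section{Theoretical analysis}\label{sec:proof}
For all the step-sizes above, $\gamma_k$ is non-increasing and $k\gamma_k$ is
non-decreasing. Hence
\begin{equation}\label{eq:slow}
\gamma_k\le\gamma_t\le\frac kt\,\gamma_k\le(k-t+1)\gamma_k,
\qquad 1\le t\le k.
\end{equation}
Put $\delta_s=\sqrt m\,\lambda^s$, with $\delta_0=\sqrt m$. Then
$\|W^s-J\|_\infty\le\sqrt m\,\|W^s-J\|_2\le\delta_s$ and
$\sum_{s\ge0}(s+1)^2\delta_s=\kappa\ge1$. By \eqref{eq:slow},
\begin{equation}\label{eq:sum}
\sum_{t=1}^k\delta_{k-t}\,(k-t+1)\gamma_t\le\kappa\gamma_k.
\end{equation}
Except in the proof of Theorem \ref{th:cons}, we have $\gamma_1=1$, so all
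iterates lie in $\Omega$. We write $c=2\kappa\rho$.

\subsection{Consensus analysis}
Averaging the rows of \eqref{eq:x} gives
\begin{equation}\label{eq:avg}
\bar x^{k+1}-\bar x^k=\gamma_k(\bar u^k-\bar x^k).
\end{equation}
The first lemma bounds the distance from any past iterate to the current
average. It holds for any choice of the points $u_i^k\in\Omega$.

\begin{lemma}\label{le:x}
In every run, for all $i$ and $1\le t\le k$,
\[
\|x_i^t-\bar x^k\|\le c\,(k-t+1)\gamma_t.
\]
\end{lemma}
\begin{proof}
Let $P^1=X^1-JX^1$ and $P^t=\gamma_{t-1}(U^{t-1}-WX^{t-1})$ for $t\ge2$. By
\eqref{eq:slow}, the rows of $P^t$ have norm at most $2\rho\gamma_t$. Since
$X^t=WX^{t-1}+P^t$ for $t\ge2$ and $JW=WJ=J$,
\begin{equation}\label{eq:unroll}
X^k-JX^k=\sum_{t=1}^k(W^{k-t}-J)P^t.
\end{equation}
Now \eqref{eq:norm} and \eqref{eq:sum} give
$\|x_i^k-\bar x^k\|\le c\gamma_k$ for every $k$. Use this bound at time $t$
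and add $\|\bar x^t-\bar x^k\|\le(k-t)\rho\gamma_t$, which follows from
\eqref{eq:avg}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:cons}]
The update \eqref{eq:x} is a convex combination for all but finitely many
$k$. Hence $\Omega$ and all iterates lie in a deterministic ball, of diameter
$\rho'$ say. The rows of $P^t$ then have norm at most
$\max\{2,1/A\}\rho'\gamma_t$, and the claim follows from \eqref{eq:unroll}
and \eqref{eq:sum}.
\end{proof}

\subsection{Convergence rate analysis}
We need one elementary fact about sampling. Draw $b$ vectors uniformly from a
list of $N$ vectors of norm at most $a$. Then
\begin{equation}\label{eq:sample}
\E\|\text{sample mean}-\text{list mean}\|\le a/\sqrt b.
\end{equation}
Indeed, each centered draw has second moment $\sigma^2\le a^2$. The expected
inner product of two different centered draws is $0$ with replacement, and
$-\sigma^2/(N-1)$ without. So the mean-square error is at most $a^2/b$.

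Under the sampling rule, the errors made during an epoch can simply be added
in norm.

\begin{lemma}\label{le:v}
Under \eqref{eq:rule}, $\E\|v_i^k-\nabla f_i(x_i^k)\|\le9cL\gamma_k$ for all
$i$ and $k$.
\end{lemma}
\begin{proof}
Write $q=q_i$ and choose $\ell$ with $(\ell-1)q\le k<\ell q$. The estimator
is exact at time $r=\max\{1,(\ell-1)q\}$. Thus \eqref{eq:v} gives
\begin{equation}\label{eq:noise}
v_i^k-\nabla f_i(x_i^k)=\sum_{t=r}^{k-1}\xi^t,
\end{equation}
where $\xi^t$ is the sample mean minus the list mean of the vectors
$\nabla f_{i,j}(x_i^{t+1})-\nabla f_{i,j}(x_i^t)$, $j\in[n_i]$. These vectors
are determined before $S_i^t$ is drawn. Their norms are at most
$3cL\gamma_t$, because Lemma \ref{le:x} places $x_i^{t+1}$ and $x_i^t$ within
$c\gamma_t$ and $2c\gamma_t$ of $\bar x^{t+1}$, respectively. By
\eqref{eq:sample},
\[
\E\|v_i^k-\nabla f_i(x_i^k)\|\le
3cL\sum_{t=r}^{k-1}\frac{\gamma_t}{\sqrt{|S_i^t|}}.
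\]
Fewer than $q$ terms have $t>(\ell-1)q$, and by \eqref{eq:rule} each of them
is at most $\gamma_{\ell q-1}/q\le\gamma_k/q$. The term $t=(\ell-1)q$ occurs
only if $\ell\ge2$. In that case $k<2t$, and the term is at most $2\gamma_k$
by \eqref{eq:slow}. The sum is therefore at most $3\gamma_k$.
\end{proof}

We come to the main step. Suppose that all iterates up to time $k$ were
replaced by $\bar x^k$. The differences in \eqref{eq:v} would vanish, so
$V^t$ would be a constant matrix $G$, and \eqref{eq:d} would return
$W^{k-1}G$. We subtract this frozen run from the actual one.

\begin{proposition}\label{pr:d}
Under \eqref{eq:rule}, for all $i$ and $k$,
\[
\E\|d_i^k-\nabla F(\bar x^k)\|\le\kappa(C+20cL)\gamma_k.
\]
\end{proposition}
\begin{proof}
Fix $k$. Let $G$ have rows $\nabla f_i(\bar x^k)$, so that every row of $JG$
is $\nabla F(\bar x^k)$. Put $R^t=V^t-G$. Lemmas \ref{le:x} and \ref{le:v}
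give
\begin{equation}\label{eq:R}
\nE{R^t}\le10cL\,(k-t+1)\gamma_t,\qquad 1\le t\le k.
\end{equation}
By \eqref{eq:d}, the difference $H^t=D^t-W^{t-1}G$ satisfies $H^1=R^1$ and
$H^{t+1}=W(H^t+R^{t+1}-R^t)$. Hence, for $k\ge2$,
\begin{equation}\label{eq:frozen}
H^k=WR^k+\sum_{t=2}^{k-1}(W^{k-t+1}-W^{k-t})R^t.
\end{equation}
This identity holds in every run, so it does not matter that $G$ depends on
samples drawn after time $t$.

In \eqref{eq:frozen}, and also in $H^1=R^1$ when $k=1$, the coefficient of
$R^t$ has $\|\cdot\|_\infty$-norm at most $2\delta_{k-t}$. For $t<k$, subtract
$J$ from both powers of $W$. For $t=k$, the norm is $1$. Since
$D^k-JG=(W^{k-1}-J)G+H^k$, we get from \eqref{eq:norm} and \eqref{eq:R} that
\[
\nE{D^k-JG}\le C\delta_{k-1}+20cL\sum_{t=1}^k\delta_{k-t}(k-t+1)\gamma_t.
\]
By \eqref{eq:sum}, the sum is at most $\kappa\gamma_k$. So is $\delta_{k-1}$,
which does not exceed the first term of the sum.
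\end{proof}

Both rates now follow from one descent inequality. Let $u\in\Omega$ attain
the maximum in $g_k$. Since $\langle d_i^k,u_i^k-u\rangle\le0$,
\begin{align*}
\langle\nabla F(\bar x^k),u_i^k-\bar x^k\rangle
&=-g_k+\langle\nabla F(\bar x^k),u_i^k-u\rangle\\
&\le-g_k+\rho\,\|\nabla F(\bar x^k)-d_i^k\|.
\end{align*}
By \eqref{eq:avg} and the $L$-smoothness of $F$,
\[
F(\bar x^{k+1})\le F(\bar x^k)
+\gamma_k\langle\nabla F(\bar x^k),\bar u^k-\bar x^k\rangle
+\tfrac12L\rho^2\gamma_k^2.
\]
Average the first inequality over $i$, insert it into the second, and take
expectations. Put $h_k=\E[F(\bar x^k)]-F(x^*)$, and note that
$0\le h_k\le C\rho$. As $\rho\kappa(C+20cL)+L\rho^2/2\le B$, Proposition
\ref{pr:d} yields
\begin{equation}\label{eq:descent}
h_{k+1}\le h_k-\gamma_k\E[g_k]+B\gamma_k^2.
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:convex}]
Convexity gives $\E[g_k]\ge h_k$. Multiplying \eqref{eq:descent} by $k(k+1)$,
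we obtain
\[
(k+1)k\,h_{k+1}\le k(k-1)\,h_k+4B.
\]
Summation gives $k(k-1)h_k\le4B(k-1)$, which is the claim for $k\ge2$. Also
$h_1\le C\rho\le B$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:nonconvex}]
By \eqref{eq:slow}, $\gamma_K\le\gamma_k\le2\gamma_K$ for $k\in I_K$. Summing
\eqref{eq:descent} over $I_K$ gives
\[
\gamma_K\sum_{k\in I_K}\E[g_k]\le C\rho+4B\gamma_K^2|I_K|.
\]
Divide by $\gamma_K|I_K|$ and use $|I_K|=\lfloor K/2\rfloor\ge K/3$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{co:cost}]
The sizes \eqref{eq:size} satisfy \eqref{eq:rule}. Hence
$K=\mathcal O(\epsilon^{-1})$ iterations suffice in case (1) and
$K=\mathcal O(\epsilon^{-2})$ in case (2), with one LO call each.

For $t<q_i$, the size \eqref{eq:size} is at most $\lceil n_i/t^2\rceil$ in
case (1) and $\lceil n_i/t\rceil$ in case (2). Summing over $t<q_i$ and
adding the initial full gradient gives the start-up costs. For $t\ge q_i$ we
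have $\ell q_i-1<2t$, so the size is at most $4q_i^2$ in case (1) and
$2q_i^2$ in case (2). These sizes do not exceed $n_i$ when $q_i\ge2$, and no
sample is drawn when $q_i=1$. A full gradient is computed once in $q_i$
iterations. The remaining cost is thus $\mathcal O(K(q_i^2+n_i/q_i))$, which
is $\mathcal O(Kn^{3/4})$ in case (1) and $\mathcal O(Kn^{2/3})$ in case (2).
\end{proof}

\begin{proof}[Proof of Corollary \ref{co:path}]
The sampling hypotheses entered only through Lemma \ref{le:v}. For any
samples, \eqref{eq:noise} has fewer than $q_i$ terms, and
$\|\xi^t\|\le6cL\gamma_t\le6cLq_i\gamma_k$ by \eqref{eq:slow}. So the bound
of Lemma \ref{le:v}, multiplied by $q_i^2$, holds in every run. The rest of
the argument applies with the expectations omitted.
\end{proof}

\begin{remark}
The proof never estimates $V^{t+1}-V^t$. In \cite{Jiang} this increment is
bounded by means of \eqref{eq:v}, which does not apply at the iterations
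where the full gradient is recomputed. In \eqref{eq:frozen} those iterations
need no separate treatment.
\end{remark}

\begin{remark}
Symmetry of $W$ was used only to bound $\|W^s-J\|_\infty$. Consider a
weight-balanced directed graph, with $W$ doubly stochastic and $W-J$ of
spectral radius less than one. Then $\|W^s-J\|_\infty\le a\theta^s$ for some
$a\ge1$ and $\theta<1$. All results hold with $\delta_s=a\theta^s$ and
$\kappa=\sum_{s\ge0}(s+1)^2\delta_s$.
\end{remark}

\section{Conclusion}\label{sec:con}
The convergence theory of DstoFW follows from comparing the algorithm with a
run frozen at the current average. The iterates move slowly whatever
directions are chosen, and the tracker forgets old gradient estimates at a
geometric rate. These two facts give the convex and non-convex rates on every
sample path. Random sampling under the sampling rule then removes the epoch
length from the constant, which gives the oracle complexities.

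\begin{thebibliography}{99}
\bibitem{Jiang} X.~Jiang, X.~Zeng, L.~Xie, J.~Sun, and J.~Chen,
``Distributed stochastic projection-free solver for constrained
optimization,'' arXiv:2204.10605, 2022. Journal version: ``Distributed
stochastic projection-free algorithm for constrained optimization,''
\emph{IEEE Trans. Autom. Control}, pp.~2479--2494, 2025.

\bibitem{Wai} H.-T.~Wai, J.~Lafond, A.~Scaglione, and E.~Moulines,
``Decentralized Frank-Wolfe algorithm for convex and nonconvex problems,''
\emph{IEEE Trans. Autom. Control}, vol.~62, no.~11, 2017.

\bibitem{SARAH} L.~M.~Nguyen, J.~Liu, K.~Scheinberg, and M.~Tak\'a\v{c},
``SARAH: A novel method for machine learning problems using stochastic
recursive gradient,'' in \emph{Proc. ICML}, 2017.

\bibitem{SPIDER} C.~Fang, C.~J.~Li, Z.~Lin, and T.~Zhang, ``SPIDER:
Near-optimal non-convex optimization via stochastic path-integrated
differential estimator,'' in \emph{Proc. NeurIPS}, 2018.

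\bibitem{Yurtsever} A.~Yurtsever, S.~Sra, and V.~Cevher, ``Conditional
gradient methods via stochastic path-integrated differential estimator,'' in
\emph{Proc. ICML}, 2019.

\bibitem{Hou} J.~Hou, X.~Zeng, G.~Wang, J.~Sun, and J.~Chen, ``Distributed
momentum-based Frank-Wolfe algorithm for stochastic optimization,''
arXiv:2208.04053, 2022.

\bibitem{Nazykov} R.~Nazykov, A.~Shestakov, V.~Solodkin, A.~Beznosikov,
G.~Gidel, and A.~Gasnikov, ``Stochastic Frank-Wolfe: Unified analysis and zoo
of special cases,'' in \emph{Proc. AISTATS}, 2024.

\bibitem{Shah} S.~M.~Shah, ``Frank-Wolfe variants for minimization of a sum
of functions,'' arXiv:1805.10200, 2018.

\bibitem{Duchi} J.~C.~Duchi, A.~Agarwal, and M.~J.~Wainwright, ``Dual
averaging for distributed optimization: Convergence analysis and network
scaling,'' \emph{IEEE Trans. Autom. Control}, vol.~57, no.~3, 2012.

\bibitem{Kia} S.~S.~Kia, B.~Van Scoy, J.~Cort\'es, R.~A.~Freeman,
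K.~M.~Lynch, and S.~Mart\'inez, ``Tutorial on dynamic average consensus: The
problem, its applications, and the algorithms,'' arXiv:1803.04628, 2018.

\bibitem{Alghunaim} S.~A.~Alghunaim, H.~Cai, and A.~H.~Sayed, ``On the
spectral dependence of decentralized stochastic gradient tracking,''
arXiv:2611.07958, 2026.

\bibitem{Jaggi} M.~Jaggi, ``Revisiting Frank-Wolfe: Projection-free sparse
convex optimization,'' in \emph{Proc. ICML}, 2013.
\end{thebibliography}
\end{document}
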